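\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{A Sharp Overlap Threshold for Optimizing over Mixtures of Policies\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of competing with the best convex combination of given base policies in a discounted Markov decision process. \citet{BAGV18} proved this problem NP-hard and proposed overlap of the base occupancy measures as the condition that makes it tractable. We determine how much overlap is needed and what accuracy it buys. Let $H$ be the effective horizon, let the occupancy measures agree pointwise within a factor $1+1/\lambda$, and put $\Gamma=(1+512\lambda^4/H)^{-1/2}$. We show that linear programming attains error $(1+o(1))\Gamma$ without interacting with the environment, and that this is optimal, including the constant, whenever $\lambda\le H^{1/2-\delta}$. Finding a mixture with error $(1-\eps)\Gamma$ is NP-hard. Reaching that error in a large state space takes $\exp(H^{\Omega(1)})$ simulator calls, even for a learner that knows the occupancy measures and may return any policy. The efficiently attainable error therefore falls from one to zero as $\lambda$ crosses the fourth root of the horizon. For $\lambda\ge\sqrt H$ the barrier disappears, and any fixed fraction of $\Gamma$ is attainable in polynomial time.
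\end{abstract}

\section{Introduction}

Suppose that a few policies for a large Markov decision process (MDP) are available. One can combine them by fixing a distribution over them and drawing a new policy from it at every step. Such a mixture can be much better than each of its components, as in Parrondo's paradox \citep{HA99}. Finding the best mixture is NP-hard \citep{BAGV18}, like the closely related problem of finding the best stochastic blind controller \citep{VLB12}.

\citet{BAGV18} suggested a way around this obstacle. Building on \citet{ABM14}, they combine the occupancy measures of the base policies in place of the policies themselves. This \emph{dual} problem can be attacked by convex optimization and needs no further interaction with the environment. They argue that its solution competes with the best mixture when the occupancy measures overlap, meaning that they agree pointwise within a factor $1+1/\lambda$. Their error bound, however, contains the distance from a base occupancy measure to that of the unknown best mixture. Their Lemma~4.3 bounds this distance by $O(H/\lambda)$, where $H=1/(1-\gamma)$ is the effective horizon, and the usual application of Pinsker's inequality to trajectories gives $O(\sqrt H/\lambda)$. Their hard instances have no overlap. This leaves open how much overlap is enough, and whether another algorithm could make better use of it.

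In this paper we answer both questions. For costs in $[0,1]$, the answer is governed by
\begin{equation}
\label{eq:Gamma}
\Gamma=\Big(1+\frac{512\,\lambda^4}{H}\Big)^{-1/2}.
\end{equation}
As $H\to\infty$, the worst-case error of the dual linear program is $(1+o(1))\Gamma$, uniformly in $\lambda\ge1$ (Theorem~\ref{thm:gap}). If $\lambda\le H^{1/2-\delta}$, then reducing this error by any constant fraction is NP-hard for algorithms that return a mixture (Theorem~\ref{thm:np}), and takes $\exp(H^{\Omega(1)})$ simulator calls for algorithms that may return any policy (Theorem~\ref{thm:query}). The exponent $1/2$ cannot be raised (Theorem~\ref{thm:ptas}). There are thus three regimes.

\begin{center}
\begin{tabular}{lcl}
\toprule
Overlap & Worst-case error of the dual program & Improving it by a constant factor\\
\midrule
$\lambda\ll H^{1/4}$ & $1-o(1)$ & intractable\\
$H^{1/4}\ll\lambda\le H^{1/2-\delta}$ & $\sim\sqrt{H/512}\,/\lambda^2$ & intractable\\
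$\lambda\ge H^{1/2}$ & $\sim\sqrt{H/512}\,/\lambda^2$ & polynomial time\\
\bottomrule
\end{tabular}
\end{center}

To see where the fourth root comes from, take actions $\pm1$ and two base policies whose actions have means $+v$ and $-v$. Let the state record the running sum of the products $a_1a_2,\ a_3a_4,\dots$, together with the action that awaits its partner. Each product has mean $v^2$ under both base policies, so only the latest actions tell them apart, and $\lambda$ is of order $1/v$. Under the even mixture each product has mean zero. After $H$ steps the sum has therefore moved by about $Hv^2$, which exceeds its fluctuations once $v\gg H^{-1/4}$. Our upper bound shows that nothing worse can happen, because a mixture and the dual policy with the same weights agree to first order in $1/\lambda$. For the lower bounds we refine the example until it is extremal. We then build a device that destroys the gain unless the weights solve a hard problem, and that costs no overlap at all.

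The dual method thus needs far less overlap than was known, and in the first two regimes it is optimal among efficient methods. There is also a negative conclusion. The best base policy already has error at most $(1+o(1))\Gamma$. So in these regimes, and in the worst case, overlap helps only by limiting what mixing can gain.

Let us relate this to other lower bounds. Competing with a policy class is known to take exponentially many samples in general \citep{JLRSS23}, and under several coverage assumptions \citep{KLS25,Li26}. Those results concern specially built classes, and their assumptions bound the occupancy measures of all policies in the class. Here the class is a simplex, the assumption concerns only its vertices, and the learner is handed their occupancy measures. To our knowledge, no hardness result was known under this assumption. The main ideas that we borrow are credited where they are used.

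\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $[x]_+=\max(x,0)$, $e_i$ for the $i$th unit vector, and $\Delta_{[m]}$ for the set of distributions on $[m]$. A \emph{sign} is a random variable with values $\pm1$, so its law is determined by its mean. The letter $Z$ denotes a standard normal variable. For $k>0$ we put
\[
G(k)=\E\, e^{-4Z^2/k}=(1+8/k)^{-1/2}.
\]
Thus $\Gamma=G\big(H/(64\lambda^4)\big)$. The function $G$ is increasing, and $G(ak)\ge aG(k)$ for $0<a\le1$.

\section{Preliminaries}

We work with a finite MDP $\langle\cX,\cA,c,P,\alpha,\gamma\rangle$ with costs $c(x,a)\in[0,1]$, transition kernel $P$, initial distribution $\alpha$ and discount factor $\gamma=1-1/H\in(0,1)$. The occupancy measures and the cost of a policy $\pi$ are
\[
\mu_\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP_\pi(x_t=x,\,a_t=a),\qquad
\nu_\pi(x)=\sum_a\mu_\pi(x,a),\qquad J(\pi)=c^\top\mu_\pi .
\]
An \emph{instance} is an MDP together with stationary base policies $\pi_1,\dots,\pi_m$, whose occupancy measures we denote by $\mu_i$ and $\nu_i$. For $w\in\Delta_{[m]}$, the \emph{mixture} is $\pi_w=\sum_iw_i\pi_i$. We put $J^*=\min_wJ(\pi_w)$ and call $J(\pi)-J^*$ the \emph{error} of $\pi$. Following \citet{BAGV18}, we say that the instance has \emph{overlap} $\lambda$ if
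\begin{equation}
\label{eq:overlap}
\mu_i(x,a)\le(1+1/\lambda)\,\mu_j(x,a)\qquad\text{for all } i,j,x,a .
\end{equation}
We assume $\lambda\ge1$ throughout and write $v=1/(2\lambda+1)$, so that
\[
\frac{1+v}{1-v}=1+\frac1\lambda,\qquad \frac{v}{1-v}=\frac1{2\lambda}.
\]

The dual space consists of the vectors $\xi_\theta=\sum_i\theta_i\mu_i$ with $\theta\in\mathbb R^m$ and $\sum_i\theta_i=1$. Each of them satisfies the flow equations $\sum_a\xi(x',a)=(1-\gamma)\alpha(x')+\gamma\sum_{x,a}\xi(x,a)P(x'|x,a)$. A nonnegative solution of these equations is the occupancy measure of the stationary policy obtained by normalizing it at each state \citep[Section~6.9]{Put94}. Hence, if $\xi_\theta\ge0$, the \emph{dual policy} $\bar\pi_\theta(a|x)\propto\xi_\theta(x,a)$ satisfies
\begin{equation}
\label{eq:linear}
\mu_{\bar\pi_\theta}=\xi_\theta,\qquad J(\bar\pi_\theta)=\sum_i\theta_iJ(\pi_i).
\end{equation}

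To model large state spaces, we also consider \emph{learners}. A learner is given the whole instance except $P$, together with the exact vectors $\mu_1,\dots,\mu_m$, and has unlimited computing power. A \emph{simulator call} returns a sample from $P(\cdot|x,a)$ for any chosen pair $(x,a)$. A \emph{roll-out} is a complete trajectory of a chosen base policy, started from $\alpha$. After collecting its data, the learner returns any policy, possibly history-dependent, which is then run without the simulator. The learner's error is the expected error of this policy. Its number of calls or roll-outs is counted in the worst case over the instances considered, whatever their number of states.

\section{Hardness Results}
\label{sec:hard}

In this section we show that no efficient algorithm improves on the error $\Gamma$ by a constant factor.

\begin{theorem}
\label{thm:np}
Fix $\eps\in(0,1)$, $\delta\in(0,1/2)$ and a polynomial-time computable integer function $\lambda(H)$ with $1\le\lambda(H)\le H^{1/2-\delta}$. Given an explicit instance with two actions, integer horizon $H$ and overlap $\lambda(H)$, it is NP-hard to find a mixture with error at most $(1-\eps)\Gamma$.
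\end{theorem}

\begin{theorem}
\label{thm:query}
Fix $\eps\in(0,1)$ and $\delta\in(0,1/2)$. There is $c_0>0$ such that the following holds for all large $H$ and all $1\le\lambda\le H^{1/2-\delta}$. Suppose that a learner has error at most $(1-\eps)\Gamma$ on every instance with two actions, horizon $H$, overlap $\lambda$ and $m\le H$.
\begin{enumerate}[(a)]
\item If it uses a simulator, it makes at least $\exp\big(c_0(H/\lambda^2)^{1/4}\big)$ calls.
\item If it uses only roll-outs, it needs at least $\exp\big(c_0H/(\lambda^2\log^2(2/\Gamma))\big)$ of them.
\end{enumerate}
\end{theorem}

Both proofs use one family of instances, with parameters $\rho,\eta\in(0,1)$ and an integer $M$. The actions are $\pm1$. There is one base policy for each pair $(\sigma,j)$, where $\sigma=\pm1$ and $j$ ranges over a finite set of \emph{types}. We write $\bar w_j$ for the total weight that $w$ gives to type $j$. We call $w$ \emph{balanced} if it gives total weight $1/2$ to each value of $\sigma$.

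The time is part of the state. The process runs for $M$ rounds and then enters an absorbing state, where all base policies act uniformly. It carries an integer \emph{register} $S$, initially $0$. Let $\ell=\lfloor\eta H\rfloor$, and let $Q_r$ be the law of a sum of $r\ell$ independent signs with mean $\rho$. Round $r$ consists of a counting phase followed by a filter. Each variable below ranges only over the values that it can attain.

\paragraph{Counting phase.}
In a first step, policy $(\sigma,j)$ plays an action $a$ with mean $\sigma v$. The MDP sets $S'=0$ and $s=ae$, where $e$ always denotes a fresh sign with mean $\rho$. There follow $\ell$ \emph{counting steps} with state $(S,S',s)$. In each of them the policy plays
\begin{equation}
\label{eq:count}
\pi_{\sigma,j}(a|s)=\frac{(1+\rho sa)(1+\sigma va)}{2(1+\sigma\rho vs)},
\end{equation}
and the MDP updates $S'\leftarrow S'+sa$ and then $s\leftarrow ae$. At the end of the phase it sets $S\leftarrow S+S'$ and discards $S'$ and $s$.

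\paragraph{Filter.}
The filter is a sequence of \emph{gates}, the same in every round. A gate is specified by a dimension $K$, integers $W\ge1$ and $C\ge2$, vectors $b_1,\dots,b_n\in\{\pm1\}^K$ and an offset $d\in\Z^K$. Cut the torus $(\Z/CW\Z)^K$ into $C^K$ cubical cells of side $W$. Inside the gate, the state consists of a pointer $y$ on the torus and a table with one entry per cell.
\begin{itemize}
\item On entry, $y$ is drawn uniformly. The register is moved into the cell containing $y+d$, which we call the \emph{marked} cell. The other cells receive independent samples from $Q_r$.
\item At step $t\in[n]$, action $a_t$ moves the pointer by $a_tb_t$. Policy $(\sigma,j)$ plays an action whose mean lies in $[-v,v]$ and depends only on $j$, $t$ and the gate.
\item On exit, the entry in the pointer's cell becomes the register. The pointer and the table are discarded.
\end{itemize}
Entry and exit are parts of the adjacent transitions and take no time. The register \emph{survives} the gate if the exit reads the marked cell. Given the displacement $D=\sum_ta_tb_t$, this has probability
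\begin{equation}
\label{eq:survive}
\prod_{i=1}^K\Big[1-\frac{\dist(D_i-d_i,\;CW\Z)}{W}\Big]_+ ,
\end{equation}
because two uniformly shifted points at cyclic distance $x$ share an interval of the grid with probability $[1-x/W]_+$. Randomly shifted grids of this kind are standard \citep{RR07}, and the use of memory that is already filled with noise resembles catalytic computation \citep{BCKLS14}. Let $p(w)$ be the probability under $\pi_w$ that the register survives all gates of one filter.

\paragraph{Costs.}
Let $S_r$ be the register at the end of round $r$, and put
\[
\rho'=\frac{\rho(1-v^2)}{1-\rho^2v^2},\qquad t_r=\frac{r\ell(\rho+\rho')}2 .
\]
For $1\le r<M$, each counting step of round $r+1$ costs $\mathbf 1\{S_r>t_r\}$. This is a function of the current state. All other steps are free.

\medskip
The following lemma contains what the two proofs need from this construction.

\begin{lemma}
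\label{lem:frame}
For every $\eps\in(0,1)$ there are rational $\rho,\eta$ and integers $M,H_0$ such that the following holds for all $H\ge H_0$, all $\lambda\ge1$, and every filter with at most $\eta^2H$ steps.
\begin{enumerate}[(i)]
\item The instance has overlap $\lambda$. The measures $\mu_i$ do not depend on the offsets, and all base policies have the same cost $J_0$.
\item $J(\pi_w)\ge J_0-p(w)$ for every $w$.
\item $J(\pi_w)\le J_0-(1-\eps)\,p(w)^M\,\Gamma$ for every balanced $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a base policy $(\sigma,j)$. We show by induction that $S_r\sim Q_r$. Suppose that, at a counting step, $s$ is independent of $(S,S')$ and has mean $\sigma\rho v$. This is true at the first counting step. By \eqref{eq:count}, the pair $(s,a)$ is independent of $(S,S')$ and has law $\frac14(1+\rho sa)(1+\sigma va)$. Thus $sa$ and $a$ are \emph{independent} signs with means $\rho$ and $\sigma v$. So the increment of $S'$ has mean $\rho$, and the new $s$ again satisfies our assumption. The register therefore enters the filter of round $r$ with law $Q_r$.

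When a register with law $Q_r$ enters a gate, the table has independent $Q_r$ entries and is independent of the uniform pointer, whatever the offset. The actions are independent of both, so this joint law persists through the gate, and the output again has law $Q_r$. This completes the induction.

It follows that $\mu_{\sigma,j}(x,a)$ is the product of a factor common to all base policies and a factor in $[1-v,1+v]$. The second factor is $1+\sigma va$ in the counting phase, and is twice the probability of the action elsewhere. This proves \eqref{eq:overlap}. Finally, if the filter has $n'$ steps, every policy satisfies
\begin{equation}
\label{eq:cost}
J(\pi)=\sum_{r=1}^{M-1}\omega_r\,\PP_\pi(S_r>t_r),\qquad \omega_r=\gamma^{r(1+\ell+n')+1}(1-\gamma^\ell).
\end{equation}
Hence all base policies have the same cost.

(ii) Under $\pi_w$, the pointers and actions in the gates are independent of the counting phases and of the fresh table entries. Given that some gate of round $r$ misses its marked cell, $S_r$ is one of the fresh entries and has law $Q_r$. By \eqref{eq:cost}, $J(\pi_w)\ge(1-p(w))J_0\ge J_0-p(w)$.

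(iii) Under a balanced mixture, at every counting step,
\[
\E[sa\mid\text{past}]=\frac12\sum_{\sigma=\pm1}\frac{\rho+\sigma vs}{1+\sigma\rho vs}=\rho' .
\]
So the increments are independent signs with mean $\rho'<\rho$. Given which filters the register survives, $S_r$ is distributed as a sum of $r\ell$ independent signs, each with mean $\rho$ or $\rho'$. It is thus stochastically dominated by $Q_r$. With probability $p(w)^M$ the register survives all filters, and then all the means are $\rho'$. Call the resulting law $Q'_r$. We obtain
\[
J_0-J(\pi_w)\ge p(w)^M\sum_{r=1}^{M-1}\omega_rg_r,\qquad g_r=Q_r(S>t_r)-Q'_r(S>t_r).
\]

It remains to estimate this sum. Below, $o(1)$ refers to $H\to\infty$ with $\rho,\eta,M$ fixed, uniformly in $\lambda$. Put
\[
k=\frac{H(\rho-\rho')^2}{1-\rho^2},\qquad f(\tau)=\PP\big(|Z|\le\sqrt{k\tau}/2\big).
\]
The function $f$ is increasing and concave, with $f(0)=0$. We claim that $g_r=(1+o(1))f(r\eta)$. By passing to subsequences, it suffices to treat the cases $k\to\infty$ and $k$ bounded. In the first case both sides tend to one, by Chebyshev's inequality. In the second, let $i=\lfloor(r\ell+t_r)/2\rfloor$. Differentiating the binomial tail gives
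\[
g_r=\int_{(1+\rho')/2}^{(1+\rho)/2} r\ell\;\PP\big(\mathrm{Bin}(r\ell-1,x)=i\big)\,dx .
\]
On this interval $i$ is within $O(1)$ standard deviations of the mean. By the de Moivre--Laplace local limit theorem, we may replace the binomial probability by the normal density with relative error $o(1)$. This gives $g_r=(1+o(1))f(r\ell/H)$, and the claim follows from the concavity of $f$.

Let $\tau$ be exponential with mean one and independent of $Z$. Then $\E f(\tau)=\PP(\tau\ge4Z^2/k)=G(k)$, and so $f(1)\le eG(k)$. Since $\tau$ is memoryless,
\[
\sum_{r\ge1}e^{-r\eta}(1-e^{-\eta})f(r\eta)=\E f(\eta\lfloor\tau/\eta\rfloor)\ge\E f([\tau-\eta]_+)=e^{-\eta}G(k).
\]
If $x=M\eta\ge1$, the terms with $r\ge M$ contribute at most $e^{-x}\E f(x+\tau)\le e^{-x}(xf(1)+G(k))\le4xe^{-x}G(k)$. Also $\omega_r\ge(1-o(1))e^{-M\eta^2}e^{-r\eta}(1-e^{-\eta})$. Therefore
\[
\sum_{r=1}^{M-1}\omega_rg_r\ge(1-o(1))\,e^{-M\eta^2}\big(e^{-\eta}-4M\eta e^{-M\eta}\big)\,G(k).
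\]
Since $\rho-\rho'\ge\rho(1-\rho^2)v^2$, we have $G(k)\ge4\rho^2(1-\rho^2)\,G(Hv^4/4)$. Moreover $G(Hv^4/4)=(1+o(1))\Gamma$. Indeed, $v\sim1/(2\lambda)$ if $\lambda\to\infty$, and both sides tend to one if $\lambda$ stays bounded. To finish, take a rational $\rho$ close to $1/\sqrt2$, and $\eta=h^{-2}$, $M=h^3$ for a large integer $h$.
\end{proof}

In both proofs below we apply the lemma with $\eps/4$ in place of $\eps$. Since $p(w)$ depends only on $\bar w$, any $w$ can be balanced without changing $p(w)$. Thus
\begin{equation}
\label{eq:yes}
p(w)\ge1-\frac{\eps}{4M}\ \text{ for some } w\qquad\Longrightarrow\qquad J^*\le J_0-(1-\eps/2)\Gamma .
\end{equation}
We also use that $\Gamma\ge(513H)^{-1/2}$ for $\lambda\le\sqrt H$.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
The \textsc{exact-cover} problem asks whether a given $0$--$1$ matrix $B$ admits a $0$--$1$ vector $x$ with $Bx=\mathbf 1$. It is NP-complete \citep{Karp72}. By duplicating rows and columns, we may assume that $B$ is $N\times N$ and that $N$ exceeds any given constant. Take $H=N^{\lceil7/\delta\rceil}$, $\lambda=\lambda(H)$ and types $0,1,\dots,N$. A mixture encodes the vector $x=(N\bar w_j)_{j\in[N]}$, and type $0$ takes up the remaining weight.

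We define $2N$ \emph{tests} $g\in[-N,N]^{\{0,\dots,N\}}$. For each $j\in[N]$ there is a test $g=Ne_j$, for which $g^\top\bar w=x_j$. For each row $i$ there is a test with $g_j=(NB_{ij}-1)/(2N)$, where $B_{i0}=0$. For this test,
\[
g^\top\bar w=\frac{(Bx)_i-1}{2N}\in\big[-\tfrac12,\tfrac12\big].
\]
An exact cover gives a mixture with $g^\top\bar w\in\Z$ for every test. Conversely, suppose that $\dist(g^\top\bar w,\Z)<1/(4N)$ for every test, and round $x$ to a nonnegative integer vector $\hat x$. Then $|(Bx)_i-1|<1/2$ and $|(B\hat x-Bx)_i|<1/4$ for all $i$. Hence $B\hat x=\mathbf 1$, and the support of $\hat x$ is an exact cover.

For each test we use a gate with $K=1$, $C=2$, $d=0$, all $b_t=1$, $W=\lambda N^8$ and $n=2NW/v\le6N^9\lambda^2$. In it, type $j$ plays actions with mean $vg_j/N$. Under $\pi_w$, the displacement has mean $2Wg^\top\bar w$ and variance at most $n$. By \eqref{eq:survive}, the probability of losing the register differs from $2\dist(g^\top\bar w,\Z)$ by at most $\sqrt n/W\le3N^{-7/2}$.

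The filter repeats each of these gates $N^2$ times. Its length is at most $12N^{12}\lambda^2\le12H/N^2\le\eta^2H$, so Lemma~\ref{lem:frame} applies. A state consists of a bounded number of integers of polynomial magnitude, and all probabilities are rationals of polynomial bit length. The instance can therefore be built in polynomial time.

If there is an exact cover, some mixture has $p(w)\ge1-6N^{-1/2}$. By \eqref{eq:yes}, every mixture with error at most $(1-\eps)\Gamma$ then has cost at most $J_0-\eps\Gamma/2$. If there is no exact cover, then for every $w$ the gate of some test loses the register with probability at least $1/(4N)$. So $p(w)\le e^{-N/4}<\eps\Gamma/2$, and by Lemma~\ref{lem:frame}(ii) every mixture has cost greater than $J_0-\eps\Gamma/2$. Evaluating the returned mixture thus decides \textsc{exact-cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
\emph{The filter.} We use a single gate. Its dimension $K\ge2$ is a power of two with $K\le c_1(H/\lambda^2)^{1/4}$, where $c_1$ is a small constant. Its length is $n=K\lfloor\eta^2H/K\rfloor\ge\eta^2H/2$. The vectors $b_t$ run cyclically through the columns of a Hadamard matrix, so that $\sum_tb_tb_t^\top=nI$. We take
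\[
W=\Big\lfloor\frac{nv}{3K}\Big\rfloor\ge\frac{nv}{6K},\qquad C=3n,\qquad d=Wu,
\]
where the secret $u$ is uniform on $\{2,3\}^K$. The types are $0,\dots,K$. At step $t$, type $j\ge1$ plays with mean $vb_{t,j}$ and type $0$ plays with mean zero.

Under $\pi_w$ we have $\E D_i=nv\bar w_i$. Choose $\bar w_i=Wu_i/(nv)\le1/K$ for $i\in[K]$, and give the remaining weight to type $0$. Then $\E D=d$, and by \eqref{eq:survive},
\[
1-p(w)\le\frac{K\sqrt n}W\le\frac{6K^2}{v\sqrt n}\le\frac\eps{4M}
\]
if $c_1$ is small enough. By \eqref{eq:yes}, $J^*\le J_0-(1-\eps/2)\Gamma$ for every $u$.

\emph{Hiding the gate.} We conceal pointers and tables behind random labels, as in lower bounds for block MDPs \citep[see][]{KLS25}. For a time $t$ inside a gate, let $R_t$ be the law of the pair $z=(\text{pointer},\text{table})$ under the base policies. Its probabilities are positive, rational and independent of $u$. Let $L$ be a common multiple of their denominators. Independently for each $t$, draw a map $\varphi_t$ from $[L]$ to such pairs, uniformly subject to $|\varphi_t^{-1}(z)|=LR_t(z)$ for all $z$. The states at time $t$ are now the labels in $[L]$. A label $x$ behaves as $\varphi_t(x)$, and a transition into $z$ leads to a uniform element of $\varphi_t^{-1}(z)$.

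Inside gates, the costs and base policies depend only on the time, so no $J(\pi_w)$ changes. Under every base policy the label is uniform. Hence the overlap is still $\lambda$, and the learner's input, including every $\mu_i$, is the same for all $u$ and $\varphi$.

Consider the experiment in which the learner collects its data and the returned policy is then run once until absorption. It amounts to a number of simulator calls that is bounded independently of $L$. Reveal $\varphi_t$ only at labels that have appeared. Given the past, $\varphi_t$ is uniform among the maps consistent with the revealed values. As $L\to\infty$, the experiment therefore comes within total variation distance $o(1)$, uniformly over learners, of the following \emph{ideal} experiment:
\begin{itemize}
\item a new label submitted by the learner is assigned an independent sample from $R_t$;
\item a transition into $z$ returns a uniformly random new label, which is assigned $z$.
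\end{itemize}
Indeed, the first rule replaces sampling without replacement by sampling with replacement. The second ignores the chance of returning an old label, which is $O(1/L)$.

\emph{Coupling.} In the ideal experiment, labels carry no information about tables, and table entries affect the observations only at exits. Define the \emph{null} experiment in the same way, except that on entry the marked cell also receives a fresh sample from $Q_r$. The null experiment does not depend on $u$. In its final run each table is new, so $S_r\sim Q_r$ whatever the policy does, and the expected cost is $J_0$.

Drive the two experiments by the same randomness. Their observations agree until an exit reads the marked cell of a table created at an entry. Let $\beta$ be the probability that this happens in the null experiment. Averaged over $u$ and $\varphi$, the cost of the returned policy is at least $J_0-\beta-o(1)$. Letting $L\to\infty$, we see that a learner with error at most $(1-\eps)\Gamma$ must have
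\begin{equation}
\label{eq:beta}
\liminf_{L\to\infty}\beta\ge\eps\Gamma/2 .
\end{equation}

(a) The marked cell is the cell of the initial pointer shifted by $u$. Each exit in the null experiment thus reads it for at most one value of $u$. With $q$ calls, and $M$ exits in the final run, we get $\beta\le(q+M)2^{-K}$. Take $K$ as large as allowed. Then \eqref{eq:beta} gives $q+M\ge2^{K-1}\eps\Gamma$. Since $K=\Omega(H^{\delta/2})$ and $\log(1/\Gamma)=O(\log H)$, the claim follows.

(b) Take the smallest $K$ with $M2^{-K}\le\eps\Gamma/4$, so that $K=O(\log(2/\Gamma))$. Under a base policy of type $j$, any coordinate $i\ne j$ has $\E D_i=0$. The torus is too large for the pointer to wrap around, so reading the marked cell requires $|D_i-Wu_i|<W$, and hence $D_i>W$. By Hoeffding's inequality this has probability at most $e^{-W^2/(2n)}\le e^{-nv^2/(72K^2)}$. With $q$ roll-outs,
\[
\beta\le qMe^{-nv^2/(72K^2)}+\eps\Gamma/4 .
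\]
Now \eqref{eq:beta} gives the claim, because $nv^2/K^2=\Omega(H/(\lambda K)^2)$ dominates $\log(1/\Gamma)$.
\end{proof}

\paragraph{Remarks:}
\begin{enumerate}
\item Part (b) is matched by ordinary importance sampling \citep{PS02}. By \eqref{eq:overlap}, $|\pi_w/\pi_1-1|\le3/\lambda$ on the support of $\mu_1$. To reach error $\epsilon$, truncate the roll-outs of $\pi_1$ after $n=\lceil H\log(4/\epsilon)\rceil$ steps. The importance weights then have second moment at most $e^{9n/\lambda^2}$. The map $w\mapsto J(\pi_w)$ is $H$-Lipschitz in $\ell^1$, so it suffices to compute median-of-means estimates on a net of size $O(H/\epsilon)^m$. This takes $m\log(2H)\,(2/\epsilon)^{O(1+H/\lambda^2)}$ roll-outs. In particular, for $\lambda=\Theta(H^{1/4})$ and $m\le H$, the number of roll-outs required jumps from zero at error $(1+\eps)\Gamma$ to $\exp(\Theta(\sqrt H))$ at error $(1-\eps)\Gamma$.
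\item The instances of Theorem~\ref{thm:query} have very large state spaces. This is unavoidable in (a), since a small MDP can be learned and solved outright. We do not claim that the exponent $1/4$ in (a) is optimal.
\end{enumerate}

\section{Reduction to Linear Optimization}

In this section we show that the error $\Gamma$ is attained. Let $\widehat\theta$ solve the linear program
\begin{equation}
\label{eq:lp}
\min_\theta\ c^\top\xi_\theta\qquad\text{subject to}\qquad \sum_i\theta_i=1,\quad\xi_\theta\ge0 .
\end{equation}
The stochastic subgradient method of \citet{BAGV18} minimizes a penalized form of this program, which does not involve $P$. Let $J_{\min}$ and $J_{\max}$ be the smallest and the largest cost of a base policy.

\begin{theorem}
\label{thm:gap}
In every instance with overlap $\lambda$, every $w\in\Delta_{[m]}$ satisfies
\begin{equation}
\label{eq:gap}
\frac12\Big\|\mu_{\pi_w}-\sum_iw_i\mu_i\Big\|_1\le e^{29/\sqrt H}\,\Gamma .
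\end{equation}
Consequently,
\[
J_{\min}\le J^*+e^{29/\sqrt H}\,\Gamma
\qquad\text{and}\qquad
J(\bar\pi_{\widehat\theta})\le J^*+e^{29/\sqrt H}\,\Gamma-\lambda(J_{\max}-J_{\min}).
\]
Conversely, for every $\eps\in(0,1)$, all $H\ge H_0(\eps)$ and all $\lambda\ge1$, there is an instance with two base policies and overlap $\lambda$ in which $\bar\pi_{\widehat\theta}$ has error at least $(1-\eps)\Gamma$.
\end{theorem}

The proof compares $\pi_w$ with the dual policy $\bar\pi_w$, and needs two lemmas. By \eqref{eq:overlap}, all the $\mu_i$ have the same support. Neither $\pi_w$ nor $\bar\pi_w$ ever leaves this support, so we ignore all other states and actions. The first lemma shows that the two policies differ only at order $1/\lambda^2$.

\begin{lemma}
\label{lem:local}
Fix a state $x$, and let $\zeta(a)=\pi_w(a|x)/\bar\pi_w(a|x)-1$. Then
\[
|\zeta(a)|\le\frac1{2\lambda^2}\qquad\text{and}\qquad\sum_a\bar\pi_w(a|x)\,\zeta(a)^2\le\frac1{64\lambda^4}.
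\]
\end{lemma}

\begin{proof}
Let $q$ be the distribution on actions proportional to $\max_i\mu_i(x,a)+\min_i\mu_i(x,a)$. By \eqref{eq:overlap}, up to a factor independent of $i$ and $a$, we have $\mu_i(x,a)=q(a)(1+f_i(a))$ with $|f_i(a)|\le v$. Put $u_i=\sum_aq(a)f_i(a)$ and $h_i(a)=f_i(a)-u_i$. Write $\langle\cdot\rangle$ for the sum over $i$ with weights $w_i$. Then
\begin{equation}
\label{eq:two}
\pi_w(a|x)=q(a)\Big(1+\Big\langle\frac{h(a)}{1+u}\Big\rangle\Big),\qquad
\bar\pi_w(a|x)=q(a)\Big(1+\frac{\langle h(a)\rangle}{1+\langle u\rangle}\Big)=q(a)\,\frac{1+\langle f(a)\rangle}{1+\langle u\rangle}.
\end{equation}
Subtracting and applying the Cauchy--Schwarz inequality, we get
\[
|\zeta(a)|=\frac1{1+\langle f(a)\rangle}\,\Big|\Big\langle\frac{h(a)\,(\langle u\rangle-u)}{1+u}\Big\rangle\Big|
\le\frac{\sqrt{\langle h(a)^2\rangle\langle u^2\rangle}}{(1-v)(1+\langle f(a)\rangle)} .
\]
This is at most $2v^2/(1-v)^2=1/(2\lambda^2)$. It also gives
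\[
\sum_a\bar\pi_w(a|x)\zeta(a)^2\le\frac1{(1-v)^4}\;\langle u^2\rangle\cdot\sum_aq(a)\langle h(a)^2\rangle .
\]
The last two factors add up to $\sum_aq(a)\langle f(a)^2\rangle\le v^2$, so their product is at most $v^4/4$. Finally, $v^4/(4(1-v)^4)=1/(64\lambda^4)$.
\end{proof}

The second lemma turns a one-step bound into a sharp bound on occupancy measures. Its proof follows the method of \citet{Bur84}, in which a martingale inequality is certified by a special function.

\begin{lemma}
\label{lem:mart}
Let $\kappa>0$, and let $\pi=(1+\zeta)\bar\pi$ and $\bar\pi$ be stationary policies. Suppose that $\sum_a\bar\pi(a|x)\zeta(x,a)^2\le\kappa$ and $|\log(1+\zeta(x,a))|\le8\sqrt\kappa$ on the support of $\mu_{\bar\pi}$. Then $\frac12\|\mu_\pi-\mu_{\bar\pi}\|_1\le e^{29/\sqrt H}G(\kappa H)$.
\end{lemma}

\begin{proof}
Expectations refer to trajectories of $\bar\pi$. The likelihood ratio $L_n=\prod_{t<n}(1+\zeta(x_t,a_t))$ is a martingale. Let $T$ be independent of the trajectory, with $\PP(T=n)=(1-\gamma)\gamma^{n-1}$ for $n\ge1$. For any set $E$ of state-action pairs,
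\[
\mu_{\bar\pi}(E)-\mu_\pi(E)=\E\big[(1-L_T)\mathbf 1\{(x_{T-1},a_{T-1})\in E\}\big]\le\E[1-L_T]_+ .
\]
It suffices to bound the right-hand side. Put
\[
b=8\sqrt\kappa,\qquad R=\frac8{\kappa H},\qquad y=(3+\sqrt R)\,b,\qquad \beta=\tfrac12\sqrt{1+e^{-y}R}.
\]
Note that $\beta>1/2$ and $(2\beta+2)b\le y$. For $z>0$ define the bounded functions
\[
\psi(z)=\frac{\sqrt z}{2\beta}\,e^{-\beta|\log z|},\qquad U(z)=[1-z]_++\psi(z).
\]
Both one-sided derivatives of $U$ at $1$ equal $1/(4\beta)-1/2$. Hence $U$ is twice continuously differentiable, and $U''(z)=(\beta^2-1/4)\psi(z)/z^2$. As functions of $\log z$, the functions $\log U''$ and $\log\psi$ are Lipschitz with constants $\beta+3/2$ and $\beta+1/2$. Since $|\log(L_{n+1}/L_n)|\le b$, Taylor's theorem gives
\begin{align*}
\E U(L_{n+1})-\E U(L_n)&\le\frac\kappa2\Big(\beta^2-\frac14\Big)e^{(\beta+3/2)b}\,\E\psi(L_n)\\
&\le\frac\kappa2\Big(\beta^2-\frac14\Big)e^{y}\,\E\psi(L_{n+1})=(1-\gamma)\,\E\psi(L_{n+1}).
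\end{align*}
Multiply by $\PP(T>n)=\gamma^n$ and sum over $n\ge0$. This yields $\E U(L_T)-U(1)\le\E\psi(L_T)$, that is,
\[
\E[1-L_T]_+\le U(1)=(1+e^{-y}R)^{-1/2}.
\]
It remains to compare this with $G(\kappa H)=(1+R)^{-1/2}$. Using $R/(1+R)\le\min(1,\sqrt R/2)$,
\[
\log\frac{1+R}{1+e^{-y}R}\le\frac{yR}{1+R}\le\frac52\,b\sqrt R=\frac52\sqrt{\frac{512}H}\le\frac{58}{\sqrt H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Lemma~\ref{lem:local}, the policies $\pi_w$ and $\bar\pi_w$ satisfy the hypotheses of Lemma~\ref{lem:mart} with $\kappa=1/(64\lambda^4)$, since $|\log(1+\zeta)|\le2|\zeta|\le1/\lambda^2=8\sqrt\kappa$. Together with \eqref{eq:linear}, this proves \eqref{eq:gap}. Costs lie in $[0,1]$, so an optimal $w$ gives
\[
J_{\min}\le\sum_iw_iJ(\pi_i)\le J^*+e^{29/\sqrt H}\Gamma .
\]
For the next step we use the extrapolation of \citet{BAGV18}. If $\pi_i$ and $\pi_j$ are the best and the worst base policy, then $\theta=(1+\lambda)e_i-\lambda e_j$ is feasible in \eqref{eq:lp} by \eqref{eq:overlap}. Its value is $J_{\min}-\lambda(J_{\max}-J_{\min})$.

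For the converse, apply Lemma~\ref{lem:frame} with one type and an empty filter. Every feasible $\theta$ has value $J_0$, while the balanced mixture has cost at most $J_0-(1-\eps)\Gamma$.
\end{proof}

\paragraph{Remark:}
Suppose that only the state occupancies overlap, that is, $\nu_i\le(1+1/\lambda)\nu_j$. This allows distinct deterministic base policies. The threshold is then $\Gamma'=(1+32\lambda^2/H)^{-1/2}$, so the critical overlap moves from $H^{1/4}$ to $H^{1/2}$.

For the upper bound, $\bar\pi_w$ follows $\pi_i$ at $x$ with probability $w_i\nu_i(x)/\langle\nu(x)\rangle$. Hence $|\log(1+\zeta)|\le1/\lambda$, and the data processing inequality for the $\chi^2$ divergence gives
\[
\sum_a\bar\pi_w(a|x)\zeta(a)^2\le\Big\langle\frac{(\nu(x)-\langle\nu(x)\rangle)^2}{\nu(x)\langle\nu(x)\rangle}\Big\rangle\le\frac1{4\lambda^2}.
\]
Lemma~\ref{lem:mart} now gives \eqref{eq:gap} with $\Gamma'$. For the lower bounds, run the counting phase with $v=1$ and $\rho=1/(2\lambda+1)$. Only the law of $s$ depends on the base policy, and it equals $(1+\sigma\rho s)/2$, so the state overlap is $\lambda$. Now $\rho'=0$ and $k\ge H\rho^2$, and the proof of Lemma~\ref{lem:frame}(iii) yields $\Gamma'$. With the gates built as for $\lambda=1$, the proofs of Theorems~\ref{thm:np} and~\ref{thm:query}(a) apply to every $\lambda\le H^{O(1)}$. They show that error $(1-\eps)\Gamma'$ is NP-hard to reach and takes $\exp(\Omega(H^{1/4}))$ simulator calls.

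\section{An Approximation Scheme for Large Overlap}

In this section we return to condition \eqref{eq:overlap} and show that the restriction on $\lambda$ in Section~\ref{sec:hard} is needed. The algorithm is a grid search on the simplex, as used for quadratic forms by \citet{BdK02}. What has to be shown is that the curvature of the cost is only of order $\Gamma$.

\begin{theorem}
\label{thm:ptas}
There are absolute constants $C_0$ and $H_0$ such that the following holds in every instance with $H\ge H_0$ and overlap $\lambda\ge\sqrt H$. For every integer $k\ge1$, some mixture whose weights are multiples of $1/k$ has error at most $C_0\Gamma/k$. Hence a mixture with error at most $\eps\Gamma$ can be found with $m^{O(1/\eps)}$ policy evaluations.
\end{theorem}

\begin{proof}
Fix $w\in\Delta_{[m]}$ and a real vector $d$ with $\sum_id_i=0$ and $\|d\|_1\le2$. We first show that the second derivative of the cost at $w$ in direction $d$ is $O(\Gamma)$. Let $w(z)=w+zd$ for complex $z$ with $|z|\le r$, where $r\le1/2$ is a small absolute constant. Then $\|w(z)\|_1\le2$. As $v\le1/3$, the formulas \eqref{eq:two} define $\pi_{w(z)}$ and $\bar\pi_{w(z)}$ as analytic functions of $z$. Each sums to one over $a$, and each equals $q(a)\big(1+\sum_iw_i(z)h_i(a)+O(v^2)\big)$. Since $\bar\pi_w\ge q/2$, we can write
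\[
\pi_{w(z)}=(1+\zeta)\bar\pi_w,\qquad\bar\pi_{w(z)}=(1+\zeta')\bar\pi_w,\qquad|\zeta|,|\zeta'|=O(rv+v^2),\qquad|\zeta-\zeta'|=O(v^2).
\]
Because $v\le1/\sqrt H$, we can choose $r$ and $H_0$ so that $|\zeta|^2,|\zeta'|^2\le1/(2H)$.

Along a trajectory of $\bar\pi_w$, let $L_n$ and $L'_n$ be the products of the first $n$ factors $1+\zeta$ and $1+\zeta'$. Both are complex martingales, and $\E|L'_n|^2\le(1+1/H)^n$. The increment of $L_n-L'_n$ is $(L_n-L'_n)\zeta+L'_n(\zeta-\zeta')$. By orthogonality of martingale increments,
\[
\E|L_{n+1}-L'_{n+1}|^2\le(1+1/H)\,\E|L_n-L'_n|^2+O(v^4)(1+1/H)^n .
\]
By induction, $\E|L_n-L'_n|=O(v^2\sqrt n\,e^{n/(2H)})$. The series
\[
F(z)=\sum_{n\ge1}(1-\gamma)\gamma^{n-1}\,\E\big[c(x_{n-1},a_{n-1})(L_n-L'_n)\big]
\]
therefore converges uniformly on the disc, and $|F(z)|=O(v^2\sqrt H)=O(\Gamma)$. Cauchy's estimate gives $|F''(0)|=O(\Gamma)$. For real $z$ with $w(z)\in\Delta_{[m]}$ we have $F(z)=J(\pi_{w(z)})-J(\bar\pi_{w(z)})$, and the second term is affine in $z$ by \eqref{eq:linear}. This proves the bound on the second derivative.

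Now let $w$ be optimal, and draw $i_1,\dots,i_k$ independently from $w$. Put $w^{(j)}=\big(e_{i_1}+\dots+e_{i_j}+(k-j)w\big)/k$. These points lie in the simplex and form a martingale with increments $(e_{i_j}-w)/k$. By Taylor's theorem, each step raises the expected cost by at most $O(\Gamma/k^2)$. Hence $\E J(\pi_{w^{(k)}})\le J^*+O(\Gamma/k)$. The weights of $w^{(k)}$ are multiples of $1/k$, and there are at most $m^k$ such mixtures.
\end{proof}

By the first remark of Section~\ref{sec:hard}, in this regime the same error is also reached from $\mathrm{poly}(m,\lambda,1/\eps)$ roll-outs of a single base policy, whatever the number of states.

\end{document}
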